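# A short convergence proof for a conjugate gradient like method in $L^p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Estatico, Gratton, Lenti and Titley-Peloquin introduced a conjugate gradient like iteration for a solvable equation $Ax=b$, where $A:L^p\to L^r$ is linear and continuous, $1<p<2$ and $1<r<\infty$. Its step sizes depend on a parameter $d$ taken from an explicit interval $(0,\bar d\,]$. We give a short elementary proof that, for every $0<d<\bar d$, the iteration stops at or converges strongly to the minimum $p$-norm solution. The original statement also admits $d=\bar d$. We show that it is false for this value: unless the equation is solved after at most one step, the residuals stay bounded away from zero. With $d$ again strictly below its upper bound, the same estimates show that the version for noisy data, stopped by the discrepancy principle, is a regularization method.

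**Keywords** Conjugate gradient method · Duality maps · Minimum norm solution · Iterative regularization

**Mathematics Subject Classification** 65J20 · 47A52 · 65F10

## 1 Introduction

We are concerned with the linear equation

$$Ax=b, \tag{1}$$

where $A:L^p\to L^r$ is a nonzero continuous linear operator, $1<p<2$, $1<r<\infty$ and $b\in\mathcal R(A)$. The equation may be ill-posed and may have many solutions. The one of minimum norm is denoted by $\bar x$.

In [8], Schöpfer, Louis and Schuster approximated $\bar x$ by a Landweber iteration carried out in the dual space. In [3], Estatico, Gratton, Lenti and Titley-Peloquin added two features of the conjugate gradient (CG) method. Each descent functional contains a multiple of the previous one, and each step size minimizes the residual over an interval. Their main result [3, Theorem 3] asserts strong convergence to $\bar x$.

The proof in [3], the only one we know for this algorithm, follows [8]. It estimates a Bregman distance by the Xu–Roach inequality and the modulus of smoothness, and argues that the residuals vanish. It then constructs a Cauchy subsequence, identifies its limit through a characterization of $\bar x$, and returns to the whole sequence.

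The proof given here needs no Xu–Roach inequality, modulus of smoothness, Cauchy subsequence or characterization of $\bar x$. Let $\alpha_n$ be the step sizes and $R_n$ the residual norms. The scalar mean value theorem and convexity give $\sum\alpha_nR_n^r<\infty$. Passing to the limit in the line search gives $R_n\to0$. The dual iterates have the form $A^*w_n$, and since $R_n$ is monotone, these two facts give $R_n\|w_n\|\to0$ in one line. Strong convergence follows at once.

Several ingredients come from earlier work. The use of the Bregman distance to obtain summability is taken from [8, 3]. Writing the descent functionals as images under $A^*$ is customary in subspace methods [4], and the limit argument for exact line searches is classical [9]. The closest work to our last step is that of Jin and Wang [5, proof of Theorem 2.7], who deduce strong convergence of a dual gradient flow from the vanishing of the same product. They bound that product by an energy inequality which uses an inner product on the data space. We use instead the argument behind Kronecker's lemma on series [6].

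One correction to the statement of [3] is unavoidable. The algorithm has a parameter $d\in(0,\bar d\,]$, and the assertion is false for $d=\bar d$. We prove it for every other admissible value, with no further assumption, and determine exactly when it fails at the endpoint.

Section 2 contains three elementary lemmas. Section 3 treats exact data, including the endpoint. Section 4, which is not needed for the main theorem, treats noisy data. Section 5 concludes.

## 2 Preliminaries

All spaces are real Lebesgue spaces over arbitrary measures. We write $q>2$ for the Hölder conjugate of $p$ and $\langle\cdot,\cdot\rangle$ for the duality pairing, and we omit subscripts on norms. The standard facts recalled below can be found in [1, 2, 7].

### 2.1 Duality maps

For $1<t<\infty$, the duality map of $L^t$ is $j_t(u)=|u|^{t-1}\operatorname{sign}(u)$. It is norm continuous, it satisfies $\langle j_t(u),u\rangle=\|u\|^t$ and $\|j_t(u)\|=\|u\|^{t-1}$, and $j_q=j_p^{-1}$. It is the Fréchet derivative of the convex functional $\frac1t\|\cdot\|^t$, so that

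$$\tfrac1t\|v\|^t-\tfrac1t\|u\|^t\ge\langle j_t(u),v-u\rangle. \tag{2}$$

**Lemma 1** *Let $z,h\in L^q$.*

*(a) If $\|h\|\le\|z\|$, then $\|j_q(z+h)-j_q(z)\|\le(q-1)2^{q-2}\|z\|^{q-2}\|h\|$.*

*(b) As $\alpha\downarrow0$, we have $j_q(z+\alpha h)=j_q(z)+\alpha(q-1)|z|^{q-2}h+o(\alpha)$ in $L^p$.*

*Proof* For $0<\alpha\le1$, the mean value theorem gives the pointwise bound

$$\alpha^{-1}|j_q(z+\alpha h)-j_q(z)|\le(q-1)(|z|+|h|)^{q-2}|h|.$$

By Hölder's inequality with $\frac1p=\frac{q-2}q+\frac1q$, the right side has $L^p$ norm at most $(q-1)(\|z\|+\|h\|)^{q-2}\|h\|$. Taking $\alpha=1$ gives (a), and dominated convergence gives (b). ∎

The next lemma says that a short Landweber step reduces the residual. For exact data we use it with $y=b$, and then its hypothesis is just $Ax\ne b$.

**Lemma 2** *Let $x\in L^p$ and $y\in L^r$ satisfy $\|Ax-y\|>\|b-y\|$. Put $z=j_p(x)$ and $g=A^*j_r(y-Ax)$. Then, for all sufficiently small $\alpha>0$,*

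$$\|Aj_q(z+\alpha g)-y\|<\|Ax-y\|.$$

*Proof* With $R=\|Ax-y\|$ we have $\langle g,\bar x-x\rangle\ge R^r-R^{r-1}\|b-y\|>0$, so $g\neq0$. We claim that

$$j_q(z+\alpha g)=x+tv+o(t)\quad\text{with}\quad\langle g,v\rangle>0,$$

where $t$ is a positive power of $\alpha$. If $zg=0$ almost everywhere, this holds without remainder for $t=\alpha^{q-1}$ and $v=j_q(g)$. Otherwise it holds by Lemma 1(b) for $t=\alpha$ and $v=(q-1)|z|^{q-2}g$.

The functional $f=\frac1r\|A\cdot-\,y\|^r$ has Fréchet derivative $-g$ at $x$. Hence $f(j_q(z+\alpha g))=f(x)-t\langle g,v\rangle+o(t)<f(x)$ for small $\alpha$. ∎

### 2.2 Minimum norm solution and Bregman distance

Since $L^p$ is uniformly convex, it is reflexive, and $\bar x$ exists and is unique. Moreover, the Radon–Riesz property holds: if $v_k\to v$ weakly and $\limsup\|v_k\|\le\|v\|$, then $v_k\to v$ strongly. The following criterion is the one used in [5].

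**Lemma 3** *Let $v_k\in L^p$ and $Av_k\to b$. If $\limsup\|v_k\|\le\|\bar x\|$, then $v_k\to\bar x$ strongly. This is the case whenever $j_p(v_k)=A^*w_k$ with $\|w_k\|\,\|Av_k-b\|\to0$.*

*Proof* The sequence is bounded. Each weak cluster point solves (1) and has norm at most $\|\bar x\|$, so it equals $\bar x$. Thus $v_k\to\bar x$ weakly, and strongly by the Radon–Riesz property. For the last assertion, (2) gives

$$\tfrac1p\|v_k\|^p-\tfrac1p\|\bar x\|^p\le\langle A^*w_k,v_k-\bar x\rangle=\langle w_k,Av_k-b\rangle\to0. \qquad ∎$$

The Bregman distance between $\bar x$ and $x$ is

$$\Delta(x)=\tfrac1p\|\bar x\|^p+\tfrac1q\|j_p(x)\|^q-\langle j_p(x),\bar x\rangle.$$

It is continuous, vanishes at $\bar x$, and is nonnegative by Young's inequality.

## 3 Convergence of CG: the case of exact data

We recall the method of [3].

**Algorithm 1** ***CG like method for exact data***

Choose $C\in(0,1)$, set

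$$\gamma=\frac{Cr}{2^r-1+Cr},\qquad \bar d=\Big(1-\frac{2^r-1+r}{r}\gamma\Big)\frac1{\|A\|},$$

and choose $d\in(0,\bar d\,]$. Define

$$Q_n=\frac{1-\gamma^{n+1}}{1-\gamma},\qquad V_n=1-\frac{2^r-1}{r}\gamma Q_{n-1},\qquad \sigma_n=V_n-d\|A\|Q_n.$$

Start from $x_0^*=0$ and $x_0=0$. For $n=0,1,\dots$, **stop** if $R_n:=\|Ax_n-b\|$ is zero. Otherwise compute

$$p_n^*=A^*j_r(b-Ax_n)+\beta_np_{n-1}^*,\qquad\beta_n=\gamma R_n^r/R_{n-1}^r,$$

$$\alpha_n\in\arg\min_{\alpha\in[0,T_n]}\|Aj_q(x_n^*+\alpha p_n^*)-b\|,$$

$$x_{n+1}^*=x_n^*+\alpha_np_n^*,\qquad x_{n+1}=j_q(x_{n+1}^*).$$

For $n=0$ the term $\beta_np^*_{n-1}$ is absent and $T_0=q^{p-1}\|A\|^{-p}R_0^{p-r}$. For $n\ge1$,

$$T_n=\min\left\{\frac{\sigma_nR_n^{2-r}}{G_q(q-1)2^{q-2}\|x_n^*\|^{q-2}\|A\|^2Q_n^2},\ \frac{\|x_n^*\|}{\|A\|Q_nR_n^{r-1}}\right\}. \tag{3}$$

We make three comments before stating the theorem.

First, $G_q$ is the constant of [8]. It is defined as the maximum of $8$ and another number (the formula is reproduced in [4, Theorem 1]). We use only $G_q\ge1$.

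Second, $2^r-1>r$ gives $\gamma<\frac12$, and so $1\le Q_n<2$. From $\frac{2^r-1}r\gamma=C(1-\gamma)$ we get $V_n=1-C+C\gamma^n$ and $\bar d\|A\|=(1-C)(1-\gamma)$. Therefore

$$\sigma_n=(\bar d-d)\|A\|Q_n+C\gamma^n+(1-C)\gamma^{n+1}>0. \tag{4}$$

Third, let $b\neq0$. Lemma 2 with $x=0$ gives $R_1<R_0$, and $\alpha=0$ is admissible at every step. Hence

$$\|b\|=R_0>R_1\ge R_2\ge\cdots. \tag{5}$$

Inductively, $x_n^*\ne0$ for $n\geq1$, so $T_n$ is well defined and positive until the algorithm stops. A minimizer $\alpha_n$ exists by continuity, and any minimizer may be chosen.

**Theorem 1** *Let $1<p<2$, $1<r<\infty$, $b\in\mathcal R(A)$ and $0<d<\bar d$. Then Algorithm 1 either stops at $\bar x$ or generates a sequence that converges strongly to $\bar x$.*

*Proof* We have $p_n^*=A^*u_n$ and $x_n^*=A^*w_n$, where

$$u_0=j_r(b),\qquad u_n=j_r(b-Ax_n)+\beta_nu_{n-1},\qquad w_n=\sum_{k<n}\alpha_ku_k.$$

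If the algorithm stops at $x_n$, then Lemma 3, applied to a constant sequence, gives $x_n=\bar x$. Assume that it never stops. We proceed in three steps.

**1. First step: the series $\sum\alpha_nR_n^r$ converges.**

We have

$$\|u_n\|\le Q_nR_n^{r-1}. \tag{6}$$

Indeed, this holds for $n=0$. If it holds for $n-1$, then $\|\beta_nu_{n-1}\|\le\gamma Q_{n-1}R_n^{r-1}$ by (5), and $1+\gamma Q_{n-1}=Q_n$. For $n\ge1$, the same bound on $\beta_nu_{n-1}$ gives

$$\langle u_n,b-Ax_n\rangle\ge(1-\gamma Q_{n-1})R_n^r\ge V_nR_n^r. \tag{7}$$

By (6) and the second entry of (3), $\|\alpha_np_n^*\|\le\alpha_n\|A\|Q_nR_n^{r-1}\le\|x_n^*\|$. So Lemma 1(a) applies, and with the first entry of (3) it gives

$$\|Ax_{n+1}-Ax_n\|\le(q-1)2^{q-2}\|x_n^*\|^{q-2}\|A\|^2Q_nR_n^{r-1}\alpha_n\le\frac{\sigma_nR_n}{Q_n}. \tag{8}$$

Using first (2) in $L^q$ and then (6)–(8), we obtain for $n\ge1$

$$\begin{aligned}\Delta(x_n)-\Delta(x_{n+1})&\ge\langle x_n^*-x_{n+1}^*,x_{n+1}-\bar x\rangle=\alpha_n\langle u_n,b-Ax_{n+1}\rangle\\&\ge\alpha_n(V_n-\sigma_n)R_n^r\ \ge\ d\|A\|\,\alpha_nR_n^r.\end{aligned} \tag{9}$$

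Since $\Delta\ge0$, summation proves the claim.

**2. Second step: $R_n\to0$.**

Suppose that $R_n\downarrow R>0$. Then $\sum\alpha_n<\infty$ by the first step, and $(p_n^*)_n$ is bounded by (6). Hence $x_n^*$ converges strongly to some $z$, and $x_n\to x=j_q(z)$. By (5), $\|Ax-b\|=R<\|b\|$, so $z\ne0$. Since $d<\bar d$, formulas (3) and (4) show that $T_n$ tends to a limit $T>0$.

Put $g=A^*j_r(b-Ax)$ and $h=g/(1-\gamma)$. As $\beta_n\to\gamma$, the recursion for $p_n^*$ reads

$$p_n^*-h=\gamma(p_{n-1}^*-h)+o(1).$$

The finite number $L=\limsup\|p_n^*-h\|$ thus satisfies $L\le\gamma L$, and so $p_n^*\to h$.

Fix $\alpha\in(0,T)$. For large $n$, the choice of $\alpha_n$ gives $R_{n+1}\le\|Aj_q(x_n^*+\alpha p_n^*)-b\|$. In the limit,

$$\|Ax-b\|\le\Big\|Aj_q\Big(z+\frac{\alpha}{1-\gamma}\,g\Big)-b\Big\|.$$

For small $\alpha$ this contradicts Lemma 2.

**3. Third step: $x_n\to\bar x$.**

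By (6),

$$R_n\|w_n\|\le2\sum_{k<n}\alpha_kR_k^r\,\frac{R_n}{R_k}.$$

Each ratio $R_n/R_k$ is at most $1$ by (5), and tends to $0$ for fixed $k$ by the second step. By the first step and dominated convergence, the sum tends to $0$. Lemma 3 now gives $x_n\to\bar x$ strongly. ∎

The value $d=\bar d$, which is allowed in [3], remains to be considered. An iteration that stops still stops at $\bar x$, as above. The next result shows that, for this value, the conclusion of Theorem 1 holds if and only if the algorithm stops at $x_0$ or $x_1$.

**Proposition 1** *Let $d=\bar d$, $b\ne0$ and $R_1>0$. Then Algorithm 1 never stops, and $R_n\ge\frac{1-2\gamma}{1-\gamma}R_1>0$ for all $n\geq1$.*

*Proof* The derivation of (8) did not use $d<\bar d$, and (4) now gives $\sigma_k\le\gamma^k$. Hence $R_k-R_{k+1}\le\gamma^kR_1$ at each step $k\ge1$ that is performed. Summing gives $R_1-R_n\le\frac\gamma{1-\gamma}R_1$, and $\gamma<\frac12$. ∎

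*Example 1* On the interval $(0,2)$, let $\chi_1$ and $\chi_2$ be the indicator functions of $(0,1)$ and $(1,2)$, and set

$$Ax=\Big(\int_0^1x\Big)\chi_1+2\Big(\int_1^2x\Big)\chi_2,\qquad b=\chi_1+\chi_2\in\mathcal R(A).$$

Then $p_0^*=\chi_1+2\chi_2$, so $Ax_1$ is a multiple of $\chi_1+2^q\chi_2$ and $R_1>0$. Thus convergence to $\bar x$ fails for $d=\bar d$, whatever the values of $p$, $r$ and $C$.

*Remark 1* The second step of the proof in [3] infers a positive lower bound for $\alpha_n$ from a negative upper bound for $\langle p_n^*,x_n-\bar x\rangle$. This pairing is the initial slope of the Bregman distance along the search curve, whereas $\alpha_n$ minimizes the residual, and does so only over $[0,T_n]$. Our second step avoids that inference.

## 4 Regularization by CG: the case of noisy data

Now let $\|b_\delta-b\|\le\delta$ with $\delta>0$, where still $b\in\mathcal R(A)$. The corresponding method of [3] is as follows.

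**Algorithm 2** ***CG like method with the discrepancy principle***

Choose $C\in(0,1)$ and $\tau>1$ with $C+\eta<1$, where $\eta=1/\tau$, and put $K=((2+\eta)^r-1)/r$. Run Algorithm 1 with $b_\delta$ in place of $b$, with $T_0$ multiplied by $(1-\eta)^{p-1}$, and with

$$\gamma=\frac C{K+C},\qquad V_n=1-\eta-K\gamma Q_{n-1},\qquad\bar d=\frac{(1-\gamma)(1-\eta)-K\gamma}{\|A\|}.$$

**Stop** at the first index $N$ such that $R_N=\|Ax_N-b_\delta\|\le\tau\delta$.

We prove the regularization property in its usual sense, in which the data are fixed during each run. (The argument in [3] lets them vary along the iteration.)

**Theorem 2** *Let $1<p<2$, $1<r<\infty$ and $b\in\mathcal R(A)$, and fix the parameters of Algorithm 2 with $0<d<\bar d$. Then the algorithm stops after finitely many steps. Its output $x_N$ converges strongly to $\bar x$ as $\delta\to0$, for any choice of data with $\|b_\delta-b\|\le\delta$.*

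*Proof* Bernoulli's inequality gives $K\ge1+\eta$, so again $\gamma<\frac12$. Formula (4) holds with $1-\eta-C$ in place of $1-C$. Until the algorithm stops we have $\delta<\eta R_n$, so Lemma 2 applies with $y=b_\delta$. Thus (5) and (6) hold with $b_\delta$ in place of $b$, also in the definition of $u_n$. Inequality (7) holds with the exact $b$, since

$$\langle u_n,b-Ax_n\rangle\ge\langle u_n,b_\delta-Ax_n\rangle-\delta\|u_n\|\ge(1-\gamma Q_{n-1}-\eta Q_n)R_n^r\ge V_nR_n^r.$$

Hence (8) and (9) are unchanged. If the algorithm never stopped, then $R_n\downarrow R\ge\tau\delta>\delta$, and the second step above would contradict Lemma 2 with $y=b_\delta$. So $N$ is finite.

If $b=0$, then $N=0$ and $x_N=\bar x$. Let $b\ne0$, and let $\delta<1$ be so small that $\|b\|-\delta>\tau\sqrt\delta$. The formula for $T_0$ and the bound $R_0\le\|b\|+1$ show that $\alpha_0R_0^r$ and $\|x_1^*\|$ are bounded independently of the noisy data, and then so is $\Delta(x_1)$. By (9), there is a constant $M>0$, independent of $\delta$ and $b_\delta$, such that

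$$\int_0^\infty F(t)\,dt=\sum_{k<N}\alpha_kR_k^r\le M,\qquad\text{where}\quad F(t)=\sum_{k<N,\ R_k>t}\alpha_kR_k^{r-1}.$$

The integral of $1/t$ over $[\tau\delta,\tau\sqrt\delta]$ is $\frac12|\log\delta|$. Hence some $t$ in this interval satisfies $tF(t)\le2M/|\log\delta|$. Let $m$ be the first index with $R_m\le t$. Then $1\le m\le N$, and $\|w_m\|\le2F(t)$ by (6). Consequently

$$\|Ax_m-b\|\le2t\le2\tau\sqrt\delta,\qquad\|w_m\|\,\|Ax_m-b\|\le\frac{8M}{|\log\delta|}.$$

Along any sequence of data with $\delta\to0$, Lemma 3 gives $x_m\to\bar x$. By (9),

$$\tfrac1p\|\bar x\|^p+\tfrac1q\|x_N^*\|^q-\|x_N^*\|\,\|\bar x\|\le\Delta(x_N)\le\Delta(x_m)\to0.$$

The left side is a strictly convex function of $\|x_N^*\|=\|x_N\|^{p-1}$, with minimum value $0$ at $\|\bar x\|^{p-1}$. Therefore $\|x_N\|\to\|\bar x\|$. Since also $\|Ax_N-b\|\le(\tau+1)\delta$, Lemma 3 gives $x_N\to\bar x$. ∎

## 5 Conclusions

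For $1<p<2$, $1<r<\infty$ and $0<d<\bar d$, strong convergence of the method of [3] follows from one summable series and the monotone decay of the residuals. The regularization property follows from the same estimates. The restriction $d<\bar d$ in the convergence theorem cannot be removed, because at the endpoint the possible decrease of the residual shrinks geometrically from step to step.
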